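\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\G}{\mathsf G}
\newcommand{\g}{\mathfrak g}
\newcommand{\n}{\mathfrak n}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\E}{\mathcal E}
\newcommand{\nm}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE\bf Sharp Error Tolerances and String Stability\\ for Sampled-Data Chains on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

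\begin{document}
\maketitle

\begin{abstract}
We study an undirected chain of $N$ identical, fully actuated kinematic agents on a connected matrix Lie group. The sampled-data control law is any convergent Lie series whose linear part is the consensus protocol with step at most $1/3$, such as the law of McCarthy and Nielsen. Its tolerance is the largest initial error between neighbours for which all such errors remain in a fixed small ball and tend to zero. We determine the tolerance, up to constant factors, on every such group. According to explicit conditions on the Lie algebra, it is $N^{1/q-1}$, where $q$ is a nilpotency class, or $(\log N)/N$, or $\sqrt{\log N}/N$, or $1/N$. In particular, it is of order one on $\mathsf{SO}(3)$, but of order $\sqrt{\log N}/N$ on $\mathsf{SE}(2)$ and $\mathsf{SE}(3)$. We then consider all smooth memoryless nearest-neighbour laws with the same linear part that leave an agent at rest when its two links are equal. A string stable law of this kind exists if, and only if, the group has a bi-invariant Riemannian metric.
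\end{abstract}

\section{Introduction}

Kinematic systems on matrix Lie groups can be discretized without approximation, so their sampled-data controllers can be designed directly in discrete time. McCarthy and Nielsen~\cite{MN17} used this to synchronize networks of such systems. Their law involves only products, roots and logarithms of relative states, so one formula serves for every group. On a commutative group the error dynamics are linear in exponential coordinates. On other groups they obtain local synchronization by linearization, which gives no estimate of how close the agents must be.

For a large network, that estimate determines whether the law can be used. A sensor measures only the state of a neighbour, and only within a limited range. One would like small errors between neighbours to stay small, however many agents there are. For chains of vehicles this property is called string stability~\cite{SH96}. The linear consensus protocol has it, so any failure on a Lie group is a nonlinear effect.

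Logarithmic consensus laws were studied in continuous time in~\cite{DG13}. The theory of~\cite{MN17} was extended to exponential groups in~\cite{M19,MN20}, with global convergence on nilpotent groups; those results concern a network of fixed size. Gradient laws for a Riemannian metric were analyzed in~\cite{TAV13}, including on chains. Other designs assume a bi-invariant metric~\cite{KTM23}, which exists only on products of a compact group and a vector space~\cite{Mil76}, and therefore not on $\mathsf{SE}(2)$ or $\mathsf{SE}(3)$. The impossibility theorems for string stability in~\cite{SPH04,FS18,LDZ26} concern vehicles with dynamics of order two or more. To our knowledge, the dependence of string stability on the structure of the group has not been determined.

We find the order of magnitude of the tolerable error between neighbours on an undirected chain, for every connected matrix Lie group and every consensus law that is a Lie series with step at most $1/3$. There are four regimes, and the choice of law affects only the constants. The regimes are separated by the nilpotency class, by whether the eigenvalues of the adjoint representation lie within $45^\circ$ of the real axis, and by compactness of the Levi factor. Thus the reduction to the commutative case in~\cite{MN17} is uniform in $N$ only on groups with a bi-invariant metric. On $\mathsf{SE}(2)$ and $\mathsf{SE}(3)$, heading errors of size $\varepsilon$ can amplify position errors by $\exp(c\varepsilon^2N^2)$, for $C/N\le\varepsilon\le c/\sqrt N$. We also show that, without a bi-invariant metric, no smooth law with the same linear part is string stable if it leaves evenly spaced agents at rest.

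\subsection{Notation and Terminology}

A sequence on the chain is a tuple $x=(x_1,\dots,x_{N-1})$ in a Euclidean or Hermitian space, extended by $x_0=x_N=0$. Its $\ell^p$ norm is $\|x\|_p$, and $\|x\|:=\|x\|_2$. Let $(\nabla x)_i:=x_{i+1}-x_i$ for $0\le i<N$. For $0<i<N$, let $(\Delta x)_i:=x_{i+1}-2x_i+x_{i-1}$ and
\[
M_i(x):=\max_{|j-i|\le1}|x_j|,\qquad D_i(x):=|x_{i+1}-x_i|+|x_i-x_{i-1}|.
\]
We use $\|x\|_\infty\le\sqrt N\|\nabla x\|$ and $\|x\|\le N\|\nabla x\|$ without comment. The value of $x$ at step $k$ is $x[k]$, and $x^+$ is its next value.

The letters $c,C$ denote positive constants that may change from line to line. They depend on the Lie algebra, its norm and the control law, but never on $N$, the gain $K$, or the sampling period $T$. They depend on the radius $r$ introduced below only in bounds on the tolerance. We write $f\asymp g$ if $cg\le f\le Cg$. The structure theory of Lie algebras that we use can be found in~\cite{Kna02}.

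\section{Sampled-Data Synchronization of a Chain}

Let $\G$ be a connected matrix Lie group of positive dimension. Regard its Lie algebra $\g$ as a real vector space with a Euclidean norm $|\cdot|$. Each of $N\ge2$ agents obeys $\dot X_i=X_i\Omega_i$, where $X_i\in\G$ and the input $\Omega_i\in\g$ is held constant between common sampling instants. Thus $X_i^+=X_i\exp(T\Omega_i)$. The communication graph is the undirected chain $1,2,\dots,N$, and the link errors are
\[
\xi_i:=\Log(X_i^{-1}X_{i+1}),\quad 0<i<N,\qquad \xi_0=\xi_N=0.
\]
All agents use the controller
\begin{equation}\label{eq:law}
\Omega_i=\frac1{KT}F(\xi_{i-1},\xi_i),\qquad K\ge3,
\end{equation}
where $F$ is a smooth $\g$-valued map defined near the origin of $\g\times\g$. The gain $K$ may depend on $N$, as it does in~\cite{MN17}. Put $\kappa:=1/K$ and $P:=I+\kappa\Delta$.

A \textbf{convergent Lie series} is a real linear combination of iterated brackets of its variables in which the absolute values of the coefficients of degree $n$ sum to at most $C^n$. Such series are closed under substitution, and the Baker-Campbell-Hausdorff (BCH) series is one of them.

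\begin{definition}
The law $F$ is \textbf{balanced} if $F(x,y)=y-x+O(|x|^2+|y|^2)$ and $F(x,x)=0$. It is a \textbf{Lie law} if it is a convergent Lie series with linear part $y-x$.
\end{definition}

Every Lie law is balanced. With unit weights, principal branches and a common order of multiplication, the law of~\cite{MN17} is the Lie law $\Log(\e^{-x}\e^y)$ or $\Log(\e^y\e^{-x})$. The sum of the logarithms of the relative states is the Lie law $y-x$. Every coupling $f(y)-f(x)$ with $f$ smooth and $f'(0)=I$ is balanced.

\subsection{The Tolerance Problem}

Fix a radius $r>0$. A trajectory \textbf{exits} at the first step $k_*$ at which $\|\xi[k_*]\|_\infty>r$. If there is no such step, then $k_*:=\infty$.

\begin{problem}
Find the \textbf{tolerance} $\rho(N)$, the supremum of those $\varepsilon\in[0,r]$ such that every trajectory with $\|\xi[0]\|_\infty\le\varepsilon$ never exits and tends to zero. Decide also whether the law is \textbf{string stable}, i.e., whether there are $\delta,\Gamma>0$, independent of $N$, such that $\|\xi[0]\|_\infty\le\delta$ implies $\|\xi[k]\|_\infty\le\Gamma\|\xi[0]\|_\infty$ for all $k$.
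\end{problem}

Let $\g=\mathfrak s\ltimes\mathfrak r$ be a Levi decomposition, where $\mathfrak r$ is the solvable radical. We count $\mathfrak s=0$ as compact. Let $\Sigma\subset\Cx$ be the set of eigenvalues of the maps $\ad_\eta|_{\mathfrak r}$, $\eta\in\g$. If $\Sigma\subseteq\{0\}$, then $\mathfrak r$ is nilpotent by Engel's theorem. In that case let $q$ be its class, with $q=1$ if $\mathfrak r$ is abelian or zero. The two main theorems are proved in Section~\ref{sec:general}.

\begin{theorem}\label{thm:main}
For every Lie law on $\G$ and every sufficiently small $r>0$, the tolerance of the chain has the following order, uniformly in $N\ge2$, $K\ge3$ and $T>0$.
\begin{enumerate}
\item[\textup{I.}] If $\mathfrak s$ is compact and $\Sigma\subseteq\{0\}$, then $\rho(N)\asymp N^{1/q-1}$.
\item[\textup{II.}] If $\mathfrak s$ is compact, $\Sigma\not\subseteq\{0\}$, and $|\im\mu|\le|\re\mu|$ for all $\mu\in\Sigma$, then $\rho(N)\asymp(\log N)/N$.
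\item[\textup{III.}] If $\mathfrak s$ is compact and $|\im\mu|>|\re\mu|$ for some $\mu\in\Sigma$, then $\rho(N)\asymp\sqrt{\log N}/N$.
\item[\textup{IV.}] If $\mathfrak s$ is not compact, then $\rho(N)\asymp1/N$.
\end{enumerate}
\end{theorem}

We call I--IV the \textbf{type} of $\g$. The upper bounds come from trajectories that exit. They do not assert that those trajectories fail to converge later, should the law be defined outside the ball.

\begin{theorem}\label{thm:string}
For any choice of gains $K=K(N)\ge3$, the following are equivalent:
\textup{(a)} $\G$ has a bi-invariant Riemannian metric;
\textup{(b)} every Lie law is string stable;
\textup{(c)} some balanced law is string stable.
\end{theorem}

\begin{remark}
The condition $F(x,x)=0$ cannot be dropped. Choose a left-invariant metric, put $X_0:=X_1$ and $X_{N+1}:=X_N$, and use the geodesic midpoint rule
\[
X_i^+=\operatorname{mid}\big(\operatorname{mid}(X_{i-1},X_i),\operatorname{mid}(X_i,X_{i+1})\big),
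\]
a form of Birkhoff's curve shortening~\cite{Bir17}. For small errors it has the form~\eqref{eq:law} with $K=4$ and linear part $y-x$. By the triangle inequality the link lengths satisfy $l^+\le Pl$, so this law synchronizes and is string stable on every group. On $\mathsf{SE}(3)$, therefore, string stability is attainable, but only by moving some agents whose two links are equal.
\end{remark}

\section{Preliminaries}

Until the proof of Theorem~\ref{thm:string}, $F$ is a Lie law and $r$ is sufficiently small.

\subsection{Error Dynamics in Exponential Coordinates}

With $u_i:=\kappa F(\xi_{i-1},\xi_i)$, the link errors obey
\begin{equation}\label{eq:link}
\e^{\xi_i^+}=\e^{-u_i}\e^{\xi_i}\e^{u_{i+1}}.
\end{equation}

\begin{lemma}\label{lem:structure}
In a neighbourhood of the origin that does not depend on $\kappa$,
\begin{equation}\label{eq:dyn}
\xi^+=P\xi+\kappa R(\xi),
\end{equation}
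where $R(\xi)_i$ is a convergent Lie series in $\xi_{i-1},\xi_i,\xi_{i+1}$, with no linear terms and with coefficient bounds independent of $\kappa$. If $m_i$ is the mean of these three elements, then
\begin{equation}\label{eq:split}
R(\xi)_i=[m_i,y_i]+z_i,\qquad |y_i|\le CD_i(\xi),\quad |z_i|\le CD_i(\xi)^2.
\end{equation}
\end{lemma}

\begin{proof}
Apply the BCH formula to~\eqref{eq:link}. Every nonzero bracket contains $u_i$ or $u_{i+1}$, hence a factor $\kappa$. This gives~\eqref{eq:dyn}. Now substitute $\xi_j=m_i+(\xi_j-m_i)$ and expand. Brackets with no deviation $\xi_j-m_i$ vanish. A bracket with exactly one deviation is zero or has the form $[m_i,\cdot]$. The remaining brackets sum to $O(D_i(\xi)^2)$.
\end{proof}

We record three consequences. First, since $\kappa\le1/3$, the update is the convex combination
\begin{equation}\label{eq:convex}
\xi_i^+=(1-3\kappa)\xi_i+3\kappa\big(m_i+\tfrac13R(\xi)_i\big).
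\end{equation}
Second, every term of $R$ contains an innermost bracket $[\xi_j,\xi_l]=[\xi_j,\xi_l-\xi_j]$. So $R$ is a sum of multilinear terms, each having one factor $\nabla\xi$. We call this its \textbf{differenced form}. It gives
\begin{equation}\label{eq:Rone}
\|R(\xi)\|\le\|R(\xi)\|_1\le C\|\xi\|\|\nabla\xi\|.
\end{equation}
Third, \eqref{eq:dyn} restricts to subalgebras and descends to quotients, which we equip with the induced norms.

\subsection{Estimates for the Linear Consensus Protocol}

\begin{lemma}\label{lem:energy}
If $x^+=Px+\kappa h$ on the chain, then
\[
\|x^+\|^2\le\|x\|^2-\tfrac\kappa2\|\nabla x\|^2+\kappa\big(2\re\langle h,x\rangle+3\|h\|^2\big).
\]
\end{lemma}

\begin{proof}
Expand the square. Use $\langle\Delta x,x\rangle=-\|\nabla x\|^2$, $\|\Delta x\|\le2\|\nabla x\|$, and $\kappa\|\Delta x+h\|^2\le\frac13(\frac98\|\Delta x\|^2+9\|h\|^2)$.
\end{proof}

\begin{lemma}\label{lem:heat}
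Let $x^+=Px+\kappa f$, either on the chain with $L:=N$, or for $L$-periodic sequences with norms taken over one period. Let $p\in\{1,\infty\}$, $n\le\infty$ and $\ell\ge\min\{L,\sqrt{1+\kappa n}\}$. Then
\[
\nm x_p:=\sup_{k\le n}\|x[k]\|_p+\frac\kappa\ell\sum_{k<n}\|\nabla x[k]\|_p
\le C\Big(\|x[0]\|_p+\kappa\sum_{k<n}\|f[k]\|_p\Big).
\]
\end{lemma}

\begin{proof}
Odd reflection reduces the chain to the periodic case. The symbol of $P$ has modulus at most $\e^{-c\kappa t^2}$ for $|t|\le\pi$. The kernel of $P^k$ on $\mathbb Z$ is a symmetric unimodal probability distribution. The $\ell^1$ norm of its gradient is therefore twice its height, which is at most $C(1+\kappa k)^{-1/2}$. For $\kappa k\ge L^2$, summing the Fourier multipliers bounds the norm of $\nabla P^k$ on periodic sequences by
\[
C\sum_{j\ge1}(j/L)\e^{-c\kappa kj^2/L^2}\le CL^{-1}\e^{-c\kappa k/L^2}.
\]
Thus $\|P^k\|_{p\to p}\le1$ and $\kappa\sum_{k<n}\|\nabla P^k\|_{p\to p}\le C\ell$. The claim follows by variation of constants.
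\end{proof}

\begin{proposition}\label{prop:all}
For every $\g$, $\rho(N)\ge c/N$.
\end{proposition}

\begin{proof}
By~\eqref{eq:Rone}, $2|\langle R(\xi),\xi\rangle|+3\|R(\xi)\|^2\le C(\sqrt N\|\xi\|+\|\xi\|^2)\|\nabla\xi\|^2$. If $N\|\xi[0]\|_\infty$ is small, then so is $\sqrt N\|\xi[0]\|$. Lemma~\ref{lem:energy} and induction then give $\|\xi^+\|^2\le\|\xi\|^2-\frac\kappa4\|\nabla\xi\|^2$ at every step. The trajectory never exits and tends to zero.
\end{proof}

For a sequence $x$ that evolves along a trajectory with exit time $k_*$, define
\[
\E(x):=N\Big(\sup_{k\le k_*}\|x[k]\|^2+\kappa\sum_{k<k_*}\|\nabla x[k]\|^2\Big).
\]
If $\E(\xi)\le r^2N$, then $k_*=\infty$ and $\xi[k]\to0$.

\section{Synchronization on Compact and Nilpotent Groups}

\begin{proposition}\label{prop:compact}
Suppose that $\g$ has an $\ad$-invariant inner product. Then $F$ is string stable, $\rho(N)\ge c$, and $\E(\xi)\le CN^2\|\xi[0]\|_\infty^2$.
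\end{proposition}

\begin{proof}
Let $|\cdot|_*$ be the invariant norm. In that inner product $[m_i,y_i]$ is orthogonal to $m_i$, so~\eqref{eq:split} gives
\[
|m_i+\tfrac13R(\xi)_i|_*^2\le|m_i|_*^2+CrD_i(\xi)^2
\le\tfrac13\sum_{|j-i|\le1}|\xi_j|_*^2-(c-Cr)D_i(\xi)^2.
\]
By~\eqref{eq:convex} and convexity, $|\xi_i^+|_*^2\le(P|\xi|_*^2)_i-c\kappa D_i(\xi)^2$. Hence $\max_i|\xi_i|_*$ does not increase. Summing over $i$ and $k$ bounds $\E(\xi)$, and shows that trajectories that never exit tend to zero.
\end{proof}

If $\g$ is nilpotent, then~\eqref{eq:dyn} is polynomial, and we may consider it for errors of any size.

\begin{proposition}\label{prop:nil}
Let $\g$ be nilpotent of class $q\ge2$. Then $\rho(N)\asymp N^{1/q-1}$. For large $N$ and every $\lambda>0$, some solution of~\eqref{eq:dyn} satisfies $\|\xi[0]\|_\infty\le\lambda/N$ and $\|\xi[n]\|_1\ge c\lambda^q$ at a step $n\le N^2/\kappa$.
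\end{proposition}

\begin{proof}
\emph{Lower bound on $\rho$.} Let $\xi^{(j)}[k]$ be the part of $\xi[k]$ that is homogeneous of degree $j$ in $\xi[0]$. It lies in the $j$th term of the lower central series, so it vanishes for $j>q$. It satisfies $(\xi^{(j)})^+=P\xi^{(j)}+\kappa R^{(j)}(\xi)$. By the differenced form, $R^{(j)}$ is a finite sum of terms that are multilinear in at least two components, whose degrees sum to $j$ and one of which is differenced. Lemma~\ref{lem:heat} and induction on $j$ give
\begin{equation}\label{eq:graded}
\nm{\xi^{(j)}}_\infty\le C\|\xi[0]\|_\infty^j\,\ell^{j-1},
\end{equation}
both on the chain and for periodic sequences. Take $n=\infty$ and $\ell=N$. If $\|\xi[0]\|_\infty\le cN^{1/q-1}$, then the trajectory never exits. It tends to zero because $\sum_k\|\nabla\xi[k]\|_\infty<\infty$.

\emph{A periodic solution.} We use a commutator path, the standard device for exhibiting distortion in nilpotent groups. Choose $\eta_1,\dots,\eta_q$ with $Z:=[\eta_1,[\eta_2,\dots,\eta_q]\cdots]\ne0$. In the simply connected group of $\g$, the corresponding group commutator of the elements $\e^{\sigma\eta_j}$ is the central element $\exp(\sigma^qZ)$. It is a word of some length $l$ in the letters $\e^{\pm\sigma\eta_j}$. Scale the $\eta_j$ so that $|\eta_j|\le1/l$.

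Let $L$ be a multiple of $l$. Define one period of $\tilde\xi[0]$ by replacing each letter $\e^{\pm\sigma\eta_j}$ with $L/l$ links equal to $\pm l\eta_j$. For the $L$-periodic solution starting at $\sigma\tilde\xi[0]/L$, the product of the exponentials of the links over one period is initially $\exp(\sigma^qZ)$. By~\eqref{eq:link}, each step conjugates this product, so it never changes.

Let $A\ge1$. By~\eqref{eq:graded} with $\ell=L$, there is a step $n\le AL^2/\kappa$ at which $\|\nabla\tilde\xi^{(j)}\|_\infty\le CL^{j-2}/A$ for all $j$. Thus $L^{1-j}\tilde\xi^{(j)}_i[n]=\zeta_j+O(1/A)$, where $\zeta_j$ is bounded and independent of $i$. By continuous dependence of the solution of $\dot X=X\Omega$ on $\Omega$, the logarithm of the conserved product is $\sum_j\sigma^j\zeta_j+O(1/A)$, uniformly in $\sigma\in[0,1]$. Hence $\zeta_q=Z+O(1/A)$. Fix $A$, independently of $L$ and $\kappa$, so that
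\begin{equation}\label{eq:top}
|\tilde\xi_i^{(q)}[n]|\ge\tfrac12|Z|L^{q-1}\quad\text{for all }i.
\end{equation}

\emph{Transfer to the chain.} For $N>2L$, let $\chi_i:=\min\{1,i/L,(N-i)/L\}$, and start the chain at $\chi\tilde\xi[0]$. Use Lemma~\ref{lem:heat} up to step $n$, with $\ell=2\sqrt AL$. The norms $\nm\cdot_\infty$ of $\xi^{(j)}$, $\tilde\xi^{(j)}$ and $\chi\tilde\xi^{(j)}$ are then at most $CL^{j-1}$. The difference $e^{(j)}:=\xi^{(j)}-\chi\tilde\xi^{(j)}$ starts at zero and has forcing
\[
\big(\Delta(\chi\tilde\xi^{(j)})-\chi\Delta\tilde\xi^{(j)}\big)
+\big(R^{(j)}(\chi\tilde\xi)-\chi R^{(j)}(\tilde\xi)\big)
+\big(R^{(j)}(\xi)-R^{(j)}(\chi\tilde\xi)\big).
\]
We claim that $\nm{e^{(j)}}_1\le CL^j$. It suffices to bound $\kappa\sum_{k<n}\|\cdot\|_1$ by $CL^j$ for each of the three terms. The first has $\ell^1$ norm at most $C(\|\tilde\xi^{(j)}\|_\infty/L+\|\nabla\tilde\xi^{(j)}\|_\infty)$. The second is supported on at most $2L$ sites and has $\kappa\sum\|\cdot\|_\infty\le CL^{j-1}$. The third is a sum of multilinear terms containing a factor $e^{(j')}$ with $j'<j$. We estimate that factor in $\ell^1$, by induction, and the others in $\ell^\infty$. This proves the claim.

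By~\eqref{eq:top}, $\|\xi^{(q)}[n]\|_1\ge\frac12|Z|L^{q-1}(N-2L)-CL^q$. Choose $L\in[\delta N,2\delta N]$, where $\delta$ is a small constant. Then $\|\xi^{(q)}[n]\|_1\ge cN^q$ and $\kappa n\le N^2$. The solution starting at $\sigma\xi[0]$ is the polynomial $\sum_{j\le q}\sigma^j\xi^{(j)}$. By Lagrange interpolation, its $\ell^1$ norm at step $n$ is at least $c\lambda^q$ for some $\sigma\in[0,\lambda/N]$. If $\lambda/N<\rho(N)$, then $c\lambda^q\le Nr$, which is the upper bound on $\rho$.
\end{proof}

\section{Synchronization on the Affine Group}

Types II and III will be reduced to the Lie algebra of the complex affine group, whose elements are the matrices $(\alpha,b):=\left[\begin{smallmatrix}\alpha&b\\0&0\end{smallmatrix}\right]$, $\alpha,b\in\Cx$. The first row of $\exp(\alpha,b)$ is $[\,\e^\alpha\ \ J(\alpha)b\,]$, where $J(\alpha):=(\e^\alpha-1)/\alpha$. Here~\eqref{eq:dyn} becomes
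\begin{equation}\label{eq:aff}
\alpha^+=P\alpha,\qquad b^+=\mathcal A(\alpha)b,
\end{equation}
where $\mathcal A(\alpha)$ is a tridiagonal matrix that is holomorphic in $\alpha$ for small $\|\alpha\|_\infty$. We allow $b$ to have any size.

\begin{lemma}\label{lem:gauge}
Let $N$ be large and $\|\alpha[0]\|_\infty\le N^{-1/2}$. Put $w:=\|\nabla\alpha\|_\infty$ and $\psi_i:=\exp(\frac12\sum_{j\le i}\alpha_j)\,b_i$. Then
\begin{equation}\label{eq:psi}
\psi^+=\psi+\kappa\big(\Delta\psi-\tfrac14\alpha^2\psi+e\big),
\end{equation}
where $(\alpha^2\psi)_i=\alpha_i^2\psi_i$ and
\[
\|e\|\le C\|\alpha\|_\infty\|\Delta\psi\|+Cw\|\psi\|,\qquad
|\langle e,\psi\rangle|\le C\|\alpha\|_\infty\|\nabla\psi\|^2+Cw\|\psi\|^2.
\]
\end{lemma}

\begin{proof}
Replacing $\alpha_{i\pm1}$ by $\alpha_i$ changes row $i$ of $(\mathcal A-I)/\kappa$ by $O(w)$. For equal diagonal entries, $F((\alpha_i,b),(\alpha_i,b'))=(0,g(\alpha_i)(b'-b))$, where $g$ is analytic and $g(0)=1$. Multiplying the matrices in~\eqref{eq:link} shows that the modified row is
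\begin{equation}\label{eq:frozen}
b_i^+=b_i+\kappa\beta(\alpha_i)\big(\e^{\alpha_i/2}b_{i+1}-2\cosh(\alpha_i/2)b_i+\e^{-\alpha_i/2}b_{i-1}\big),
\end{equation}
where $\beta(\alpha):=g(\alpha)\e^{\alpha/2}/J(\alpha)=1+O(\alpha)$. In one step, $\sum_{j\le i}\alpha_j$ changes by $\kappa((\nabla\alpha)_i-(\nabla\alpha)_0)=O(\kappa w)$. Therefore~\eqref{eq:psi} holds with
\[
e_i=(\beta(\alpha_i)-1)(\Delta\psi)_i+O\big((w+\|\alpha\|_\infty^3)M_i(\psi)\big).
\]
Since $\|\alpha\|_\infty^3\le\|\alpha\|_\infty/N\le w$, the first estimate follows. The second follows by summation by parts, using $\|\nabla\psi\|\le2\|\psi\|$.
\end{proof}

Suppose that a forcing term $\kappa f$ is added to~\eqref{eq:psi}. Let $\gamma:=\frac14\max_i\max\{0,-\re\alpha_i^2\}$. Since $|\langle f,\psi\rangle|\le\sqrt N\|f\|_1\|\nabla\psi\|$, Lemmas~\ref{lem:energy} and~\ref{lem:gauge} give
\begin{equation}\label{eq:psienergy}
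\|\psi^+\|^2+\tfrac\kappa4\|\nabla\psi\|^2\le(1+2\kappa\gamma+C\kappa w)\|\psi\|^2+C\kappa N\|f\|_1^2.
\end{equation}
Moreover, $\kappa\sum_kw[k]\le CN\|\alpha[0]\|_\infty$ by Lemma~\ref{lem:heat}. The rate $\gamma$ vanishes exactly when $|\im\alpha_i|\le|\re\alpha_i|$ for all $i$, which is what separates types II and III. The next lemma shows that growth of the orders allowed by these estimates does occur.

\begin{lemma}\label{lem:amp}
Fix $\mu\in\Cx\setminus\{0\}$, and let the constants depend on $\mu$. Let $\nu=2$ if $|\im\mu|>|\re\mu|$, and $\nu=1$ otherwise. If $C\le\lambda\le c\sqrt N$, then~\eqref{eq:aff} has a solution with $\alpha=\mu a$, $a$ real, such that
\[
\|a[0]\|_\infty\le C\lambda/N,\qquad\|b[0]\|_\infty\le1/N,\qquad\sqrt N\|b[n]\|\ge\exp(c\lambda^\nu)
\]
for some $n\le\lambda N^2/\kappa$.
\end{lemma}

The proof is given in the Appendix.

\section{Synchronization on $\mathsf{SL}(2,\R)$}

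On this group the growth of the errors reinforces itself. We combine a Pr\"ufer angle with Kaplan's eigenfunction method for parabolic blow-up~\cite{Kap63}.

\begin{proposition}\label{prop:sl}
If $\g=\mathfrak{sl}(2,\R)$, then $\rho(N)\le C/N$.
\end{proposition}

\begin{proof}
Let $Q:=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. The elements of $\g$ are the matrices $QS$ with $S$ symmetric, and conjugation by $\mathsf{SL}(2,\R)$ acts on $S$ by congruence. Let $\mathcal C$ be the cone where $S$ is positive definite. On its closure, $\varphi(QS):=(\det S)^{1/4}$ is concave and invariant under conjugation. Write $\varphi_i:=\varphi(\xi_i)$. For a large constant $\Lambda$, to be chosen, take
\[
\xi_i[0]:=\tfrac1NQS(1-\tfrac iN),\qquad S(x):=\e^{xQ}\operatorname{diag}(1,\Lambda^2)\e^{-xQ}.
\]
Then $\|\xi[0]\|_\infty\le C\Lambda^2/N$ and $\varphi_i[0]=\sqrt{\Lambda/N}$. Let $N$ be large in terms of $\Lambda$, and suppose that this trajectory never exits. The constants below do not depend on $\Lambda$.

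\emph{Differences between links increase $\varphi$.} Suppose that $\xi_1,\dots,\xi_{N-1}\in\mathcal C$, and fix $i$. Conjugate $m_i$ to $\sigma Q$, where $\sigma=\varphi(m_i)^2\le Cr$. The links $\xi_j$, $|j-i|\le1$, become $\sigma QS_j$, where the $S_j$ are positive semidefinite with mean $I$. Let $d_i:=\max_j\|S_j-I\|\le2$. Apply~\eqref{eq:split} to the conjugated links. Since $\tr(Q^{-1}[Q,y])=0$ for all $y$, the element $m_i+\frac13R(\xi)_i$ becomes $\sigma Q(I+Y)$, with $\|Y\|\le Crd_i$ and $|\tr Y|\le Crd_i^2$. It therefore lies in $\mathcal C$, and
\[
\varphi\big(m_i+\tfrac13R(\xi)_i\big)\ge(1-Crd_i^2)\varphi(m_i).
\]
On the other hand, apply $(x_1x_2)^{1/4}\le\frac12(\sqrt{x_1}+\sqrt{x_2})$ and $\sqrt x=\frac12(1+x)-\frac12(\sqrt x-1)^2$ to the eigenvalues of the $S_j$. This gives $\frac13\sum_{|j-i|\le1}\varphi_j\le(1-cd_i^2)\varphi(m_i)$. By~\eqref{eq:convex}, concavity, and $\varphi(m_i)\ge\varphi_i/3$, the links remain in $\mathcal C$ and
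\begin{equation}\label{eq:super}
\varphi_i^+\ge(P\varphi)_i+c\kappa\varphi_id_i^2.
\end{equation}

\emph{Large $\varphi$ forces differences between links.} Let $v_\vartheta:=(\cos\vartheta,\sin\vartheta)^\top$. Under $\dot v=QSv$, the polar angle $\vartheta\in\R$ of $v$ satisfies $\dot\vartheta=v_\vartheta^\top Sv_\vartheta$. Let $\Phi_{QS}:\R\to\R$ be the time-one map, and put $\Pi:=\Phi_{\xi_1}\circ\dots\circ\Phi_{\xi_{N-1}}$. The local identity~\eqref{eq:link} also holds in the universal cover, which acts on $\R$ through these increasing maps. Since $u_1=\kappa\xi_1$ and $u_N=-\kappa\xi_{N-1}$,
\[
\Pi^+=\Phi_{-\kappa\xi_1}\circ\Pi\circ\Phi_{-\kappa\xi_{N-1}}\le\Pi.
\]
The equation $\vartheta'=v_\vartheta^\top S(x)v_\vartheta$ has the solution $\vartheta=x$, so the initial value of $\Pi(0)$ tends to $1$ as $N\to\infty$. Hence, at every step, the angles $\vartheta_N:=0$ and $\vartheta_i:=\Phi_{\xi_i}(\vartheta_{i+1})$ all lie in $[0,2]$.

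Writing $\xi_i=QS$, define
\[
A_i(\vartheta):=\int_0^\vartheta\frac{\sqrt{\det S}}{v_t^\top Sv_t}\,dt.
\]
Then $A_i(\pi)=\pi$ and $\varphi_i^2=A_i(\vartheta_i)-A_i(\vartheta_{i+1})$. For $i\ge2$ we have $|A_i-A_{i-1}|\le Cd_i$ on $[0,2]$. Indeed, if $d_i\le1/2$, then the two integrands have ratio $1+O(d_i)$, and otherwise it suffices that both functions lie in $[0,\pi]$. Let $\chi_i:=\sin(\pi i/N)$ and $W:=N^{-1/2}\sum_i\chi_i\varphi_i$. The Cauchy-Schwarz inequality and summation by parts give
\begin{equation}\label{eq:rot}
W^2\le\sum_i\chi_i\varphi_i^2\le C+C\sum_i\chi_id_i.
\end{equation}

\emph{Blow-up.} We have $P\chi=\omega\chi$, with $\omega\ge1-\pi^2\kappa/N^2$. By~\eqref{eq:super}, $\varphi_i\ge c\sqrt{\Lambda/N}\,\chi_i$ while $\kappa k\le N^2$. Multiplying~\eqref{eq:super} by $\chi_i$ and summing, we obtain for these $k$
\[
W^+\ge W+\frac\kappa{N^2}\Big(c\sqrt\Lambda\Big(\sum_i\chi_id_i\Big)^2-\pi^2W\Big).
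\]
Since $W[0]\ge c\sqrt\Lambda$, inequality~\eqref{eq:rot} and induction allow us to fix $\Lambda$ so that $W[0]>2$ and $W^+\ge W+\kappa W^2/N^2$. The trajectory does not exit, so $W\le C\sqrt N$, and thus $1/W^+\le1/W-\kappa/(2N^2)$. After $\lceil N^2/\kappa\rceil$ steps this gives $1/W<0$, a contradiction.
\end{proof}

\section{General Lie Groups}\label{sec:general}

The ideal $\n:=[\g,\mathfrak r]$ is nilpotent. The terms $\n=\n_1\supset\n_2\supset\cdots$ of its lower central series are ideals of $\g$. If $\mathfrak s$ is compact, then $\g/\n$ is the direct sum of $\mathfrak s$ and an abelian algebra, so it has an invariant inner product.

\begin{proposition}\label{prop:layers}
Let $\mathfrak s$ be compact and $\|\xi[0]\|_\infty\le\lambda/N$. Then $\E(\xi)\le C\exp(C\lambda^2)$. If $\g$ is solvable and of type \textup{II}, $N$ is large, and $\lambda\le c\sqrt N$, then $\E(\xi)\le C\exp(C\lambda)$.
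\end{proposition}

\begin{proof}
Let $a$ be the image of $\xi$ in $\g/\n$. By Proposition~\ref{prop:compact}, $\E(a)\le C\lambda^2$. We pass from $\g/\n_j$ to $\g/\n_{j+1}$. In the latter, $V:=\n_j/\n_{j+1}$ is an abelian ideal on which $\n$ acts trivially. Write the image of $\xi$ as $\xi'+b$, with $b\in V$ and $\xi'\perp V$, so that $\xi'$ is identified with the image in $\g/\n_j$. Brackets with two factors in $V$ vanish, so
\[
b^+=Pb+\kappa(\mathcal Bb+f),
\]
where $f$ is the $V$-component of $R(\xi')$ and $\mathcal B$ is linear. By~\eqref{eq:Rone}, $N^2\kappa\sum_k\|f\|_1^2\le C\E(\xi')^2$.

The operator $\mathcal B$ depends on $\xi'$ only through $a$. The differenced form gives $|(\mathcal Bb)_i|\le C(M_i(a)D_i(b)+D_i(a)M_i(b))$, and hence
\[
|\langle\mathcal Bb,b\rangle|\le C\sqrt N\|\nabla a\|\|b\|\|\nabla b\|,\qquad
\|\mathcal Bb\|\le Cr\|\nabla b\|+C\|\nabla a\|\|b\|.
\]
Lemma~\ref{lem:energy} now yields
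\[
\|b^+\|^2+\tfrac\kappa4\|\nabla b\|^2\le(1+C\kappa N\|\nabla a\|^2)\|b\|^2+C\kappa N\|f\|_1^2.
\]
By Gronwall's inequality,
\begin{equation}\label{eq:layer}
\E(b)\le C\e^{C\lambda^2}\big(\lambda^2+\E(\xi')^2\big).
\end{equation}
Finitely many such steps prove the first claim.

For the second claim, complexify $\g$. By Lie's theorem, there is a chain of ideals from $\n_\Cx$ to $0$ with one-dimensional quotients. Use it in place of the lower central series. At each step $V=\Cx v$ and $[\xi_i,v]=\alpha_iv$, where $\alpha_i$ is the value at $\xi_i$ of a linear functional that vanishes on brackets. Thus $\alpha^+=P\alpha$ and $b^+=\mathcal A(\alpha)b+\kappa f$. Since $\xi_i$ is real, $\alpha_i\in\Sigma$, so $\gamma=0$ in~\eqref{eq:psienergy}. The weights that define $\psi$, and their inverses, are at most $\e^{C\lambda}$, and adjacent weights have ratio $1+O(\lambda/N)$. They therefore change $\|b\|$, $\|\nabla b\|$ and $\|f\|_1$ by factors of at most $C\e^{C\lambda}$. Gronwall's inequality applied to~\eqref{eq:psienergy} gives~\eqref{eq:layer} with $\e^{C\lambda}$ in place of $\e^{C\lambda^2}$.
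\end{proof}

\begin{proposition}\label{prop:growth}
Let $\g$ be of type \textup{II}, with $\nu=1$, or of type \textup{III}, with $\nu=2$. If $C\le\lambda\le c\sqrt N$, then some trajectory with $\|\xi[0]\|_\infty\le C\lambda/N$ either exits or satisfies $\sqrt N\|\xi[n]\|\ge c\exp(c\lambda^\nu)$ at a step $n\le\lambda N^2/\kappa$.
\end{proposition}

\begin{proof}
Choose $\eta\in\g$ and a nonzero eigenvalue $\mu$ of $\ad_\eta|_{\mathfrak r}$, with $|\im\mu|>|\re\mu|$ in type III. Since $\ad_\eta$ maps $\mathfrak r$ into $\n$, there is an eigenvector $v$ for $\mu$ in the complexification of some $\n_j/\n_{j+1}$. Take $a,b$ from Lemma~\ref{lem:amp}. Both $a\eta+\re(bv)$ and $a\eta+\im(bv)$ solve~\eqref{eq:dyn} in $\g/\n_{j+1}$, and one of them has norm at least $c\|b[n]\|$ at step $n$. Lift its initial condition to $\g$ without increasing the norms of the links.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
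Since $c/N\le\rho(N)\le r$ by Proposition~\ref{prop:all}, we may assume that $N$ is large. A noncompact semisimple real Lie algebra contains a copy of $\mathfrak{sl}(2,\R)$. Type IV therefore follows from Propositions~\ref{prop:all} and~\ref{prop:sl}.

A compact $\mathfrak s$ acts on $\mathfrak r$ by semisimple maps with imaginary eigenvalues. In types I and II these eigenvalues vanish, so $\g=\mathfrak s\oplus\mathfrak r$ and the two components of $\xi$ evolve independently. Lower bounds on $\rho$ can then be proved for each component separately, with a smaller radius. Type I follows from Propositions~\ref{prop:compact} and~\ref{prop:nil}.

In types II and III, take $\lambda=c(\log N)^{1/\nu}$ with $c$ small. Apply Proposition~\ref{prop:layers} to $\mathfrak r$ in type II, and to $\g$ in type III. It gives $\E\le C\sqrt N$, so the trajectory never exits and tends to zero. Thus $\rho(N)\ge\lambda/N$. Conversely, a trajectory that never exits satisfies $\sqrt N\|\xi\|\le Nr$. Proposition~\ref{prop:growth}, with $\lambda=C(\log N)^{1/\nu}$ and $C$ large, therefore produces one that exits.
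\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:string}]
Since $\G$ is connected, (a) holds if and only if $\g$ has an $\ad$-invariant inner product. So (a) implies (b) by Proposition~\ref{prop:compact}, and (b) implies (c). Suppose that (a) fails and that a balanced law $F$ is string stable with constant $\Gamma$. We compare $F$ with the Lie law $\bar F(x,y)=y-x$.

The algebra $\g$ is not of type I with $q=1$. It therefore has a subalgebra that is nilpotent of class at least two, or of type II or III. In type IV, take the triangular subalgebra of $\mathfrak{sl}(2,\R)$. Fix a large $\lambda$, and apply Proposition~\ref{prop:nil} or~\ref{prop:growth} to this subalgebra, together with Proposition~\ref{prop:layers}. For all large $N$ we obtain a trajectory $\bar\xi$ of $\bar F$ that never exits, has $\E(\bar\xi)$ bounded independently of $N$, and satisfies
\[
\|\bar\xi[0]\|_\infty\le C_0\lambda/N,\qquad\sqrt N\|\bar\xi[n]\|\ge c_0\lambda^2,\qquad\kappa n\le\lambda N^2.
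\]
Here $c_0$ and $C_0$ do not depend on $\lambda$. The trajectory $\xi$ of $F$ with the same initial condition satisfies $\|\xi\|_\infty\le\Gamma C_0\lambda/N$. For the rest of the proof, $C$ may depend on $\lambda$ and $\Gamma$.

Put $e:=\xi-\bar\xi$ and $g_i:=F(\xi_{i-1},\xi_i)-(\xi_i-\xi_{i-1})$. Because $F$ is balanced, $|g_i|\le C\|\xi\|_\infty|\xi_i-\xi_{i-1}|$, so $\|g\|\le CN^{-1}(\|\nabla e\|+\|\nabla\bar\xi\|)$. With $R$ the remainder for $\bar F$, equation~\eqref{eq:link} gives
\[
e^+=Pe+\kappa\big(R(\xi)-R(\bar\xi)+h\big),\qquad
h_i=g_{i+1}-g_i+O\big(N^{-1}(|g_i|+|g_{i+1}|)\big).
\]
Thus $\|h\|\le C\|g\|$ and, by summation by parts, $|\langle h,e\rangle|\le C\|g\|\|\nabla e\|$. The differenced form gives $|R(\xi)_i-R(\bar\xi)_i|\le C(M_i(\xi)D_i(e)+M_i(e)D_i(\bar\xi))$. Estimating as in Proposition~\ref{prop:layers}, we find for large $N$ that
\[
\|e^+\|^2\le\big(1+C\kappa N^{-2}+C\kappa N\|\nabla\bar\xi\|^2\big)\|e\|^2+C\kappa N^{-2}\|\nabla\bar\xi\|^2.
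\]
Since $e[0]=0$, Gronwall's inequality gives $\sqrt N\|e[n]\|\le C/N$. Letting $N\to\infty$, we conclude that $c_0\lambda^2\le\Gamma C_0\lambda$. This is false for large $\lambda$.
\end{proof}

\section{Examples}

Theorem~\ref{thm:main} gives the following orders.
\begin{center}
\begin{tabular}{lcc}
\hline
Group&Type&$\rho(N)$\\
\hline
$\R^n$, tori, $\mathsf{SO}(n)$, $\mathsf{SU}(n)$&I&$1$\\
Heisenberg group&I&$N^{-1/2}$\\
Affine maps $x\mapsto sx+t$ of $\R$, $s>0$&II&$(\log N)/N$\\
$\mathsf{SE}(n)$, $n\ge2$&III&$\sqrt{\log N}/N$\\
$\mathsf{SL}(n,\R)$, $\mathsf{GL}(n,\Cx)$, $n\ge2$&IV&$1/N$\\
\hline
\end{tabular}
\end{center}

The mechanism on $\mathsf{SE}(2)$ can be seen directly. This is the case $\alpha=\ii a$ of~\eqref{eq:aff}, where $a$ is the heading error. Take $F(x,y)=y-x$ on an infinite chain whose headings increase by $\varepsilon$ per link. By~\eqref{eq:frozen}, a constant sequence $\psi$ is multiplied at each step by exactly
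\[
1+\kappa\varepsilon\tan(\varepsilon/4)>1.
\]
In this configuration the agents lie on a circle at angular spacing $\varepsilon/2$. The screw motions from an agent to its two neighbours both start outward, so the circle expands. On a finite chain the headings need about $N^2/\kappa$ steps to agree. Lemma~\ref{lem:amp} shows that, in the meantime, position errors can grow by a factor $\exp(c\varepsilon^2N^2)$, for $C/N\le\varepsilon\le c/\sqrt N$. The same trajectories occur on $\mathsf{SE}(3)$.

\section{Future Research}

The theorems concern undirected chains with equal weights and a common law. The corresponding orders for trees, lattices and directed graphs are not determined here, nor are the sharp constants. It would also be useful to know how the four regimes change for agents with second-order dynamics.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
We may multiply $\mu$ by a nonzero real number. The hypothesis on $\lambda$ allows us to assume that both $\lambda$ and $N$ are large.

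\medskip
\emph{The case $\nu=1$.} Normalize $\re\mu=1$. Realize~\eqref{eq:aff} by agents $X_i=\left[\begin{smallmatrix}\e^{\mu\theta_i}&p_i\\0&1\end{smallmatrix}\right]$, where
\[
\theta_i[k]=-\lambda\big(1-4\kappa\sin^2(\pi/N)\big)^k\cos\frac{2\pi(i-1/2)}N,\qquad a_i=\theta_{i+1}-\theta_i.
\]
These satisfy $a_0=a_N=0$ and $\theta_i^+=\theta_i+\kappa(a_i-a_{i-1})$, as required. Also $\|a\|_\infty\le C\lambda/N$ and $\|\nabla a\|_\infty\le C\lambda/N^2$. The positions satisfy
\[
p_{i+1}-p_i=\e^{\mu\theta_i}J(\alpha_i)b_i.
\]
Choose $b_i[0]$ of modulus $1/N$ so that all these increments are positive. Put $n:=\lfloor\lambda N^2/\kappa\rfloor$ and $B:=\sqrt N\max_{k\le n}\|b[k]\|$. Consider the pairs of agents $i$ and $i':=N+1-i$, for $i\le N/5$. Initially $\theta_j\ge\lambda/2$ on the central quarter of the chain, so $|p_{i'}-p_i|\ge c\e^{\lambda/2}$. At step $n$ we have $|\theta_j|\le1$ for all $j$, so $|p_{i'}-p_i|\le C\|b\|_1\le CB$.

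We now bound the distance that these agents travel. By the differenced form, $b^+=Pb+\kappa h$ with $\|h\|\le C(\lambda/N)\|\nabla b\|$. Lemma~\ref{lem:energy} gives
\[
\tfrac\kappa4\|\nabla b\|^2\le\|b\|^2-\|b^+\|^2+C\kappa(\lambda/N)^2\|b\|^2,
\]
and hence $\kappa\sum_{k<n}\|\nabla b\|^2\le C\lambda^3B^2/N$. The upper right entries $v_i$ of the matrices $F(\xi_{i-1},\xi_i)$ satisfy $\|v\|\le C\|\nabla b\|$, again by the differenced form. For the agents in our pairs, $\theta_i\le0$ at all times, so $|p_i^+-p_i|\le C\kappa|v_i|$. Their average displacement up to step $n$ is therefore at most
\[
CN^{-1/2}\kappa\sum_{k<n}\|\nabla b\|\le CN^{-1/2}(\kappa n)^{1/2}(\lambda^3B^2/N)^{1/2}\le C\lambda^2B.
\]
It follows that $c\e^{\lambda/2}\le C\lambda^2B$, so $B\ge\e^{c\lambda}$.

\medskip
\emph{The case $\nu=2$.} Normalize $|\mu|=1$ and $\im\mu>0$. For $z$ in the sector $\mathcal S:=\{z:|\re z|<\im z,\ |z|<4\lambda\}$, take
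\[
\alpha_i[k]=\frac zN\,\omega^k\sin\frac{\pi i}N,\qquad\omega:=1-4\kappa\sin^2\frac\pi{2N}.
\]
Let $\psi[0]$ be the tent function of unit norm supported on $|i/N-1/2|\le\lambda^{-1/2}$. Then $\|\nabla\psi[0]\|^2\le C\lambda/N^2$ and $\|\psi[0]\|_\infty\le C\lambda^{1/4}N^{-1/2}$. Let $\psi_z$ be the resulting solution of~\eqref{eq:psi}, which is holomorphic in $z$. Choose $n$ with $\tau:=\kappa n/N^2\in[\tau_0,2\tau_0]$, where $\tau_0$ is a small constant to be fixed. Until then, the constants do not depend on $\tau_0$. By~\eqref{eq:psienergy},
\begin{equation}\label{eq:upper}
\log\|\psi_z[n]\|\le-\tfrac\tau4\re z^2+C_1\lambda,\qquad z\in\mathcal S.
\end{equation}

We show that this bound is nearly attained at $z=\ii\lambda$, by following a Rayleigh quotient in the manner of~\cite{AN67}. For this $z$, the matrix $H:=\Delta-\alpha^2/4$ is real symmetric and $H\ge-4$. Put $\varepsilon:=\lambda/N$ and $\delta:=\lambda/N^2$. Then $\varepsilon^3\le\delta$, $w\le C\delta$ and $\|H^+-H\|\le C\kappa\delta^2$. Let $\Lambda:=\langle H\psi,\psi\rangle/\|\psi\|^2$. Initially $N^2\Lambda\ge\lambda^2/4-C\lambda$.

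Consider a step at which $\Lambda\ge0$, and scale so that $\|\psi\|=1$. Then $\Lambda$ and $\|\nabla\psi\|^2$ are at most $\varepsilon^2/4$. The vector $y:=(H-\Lambda)\psi$ is orthogonal to $\psi$, and $\|\Delta\psi\|\le\|y\|+\varepsilon^2$. Lemma~\ref{lem:gauge} gives $|\langle e,\psi\rangle|\le C\delta$ and $\|e\|\le C\varepsilon\|y\|+C\delta$. Since $\psi^+=(1+\kappa\Lambda)\psi+\kappa(y+e)$,
\begin{equation}\label{eq:stepgrowth}
\|\psi^+\|\ge\re\langle\psi^+,\psi\rangle\ge1+\kappa(\Lambda-C\delta)\ge\tfrac12.
\end{equation}
Using $\kappa(4+\Lambda)\le3/2$, we also have
\begin{align*}
\langle(H-\Lambda)\psi^+,\psi^+\rangle
&\ge2\kappa(1+\kappa\Lambda)\re\langle y,y+e\rangle-\tfrac32\kappa\|y+e\|^2\\
&\ge\kappa\big(\tfrac14\|y\|^2-38\|e\|^2\big)\ge-C\kappa\delta^2.
\end{align*}
Hence $\Lambda^+\ge\Lambda-C\kappa\delta^2$. For $\tau_0$ small and $\lambda$ large, induction shows that $N^2\Lambda\ge\lambda^2/4-C\lambda-C\tau\lambda^2\ge0$ up to step $n$. Sum the logarithms in~\eqref{eq:stepgrowth}. The second-order terms contribute $O(\lambda^4/N^2)=O(1)$, so
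\begin{equation}\label{eq:lower}
\log\|\psi_{\ii\lambda}[n]\|\ge\tfrac\tau4\lambda^2-C\tau^2\lambda^2-C\lambda.
\end{equation}

It remains to pass from the direction $\ii$ to the direction $\mu$. The function
\[
U(z):=\log\|\psi_z[n]\|+\tfrac\tau4\re z^2-C_1\lambda
\]
is subharmonic on $\mathcal S$, and it is nonpositive by~\eqref{eq:upper}. Let $\mathcal I:=\{t\mu:2\lambda\le t\le3\lambda\}$. Let $\varpi>0$ be the harmonic measure of $\mathcal I$ in $\mathcal S\setminus\mathcal I$, seen from $\ii\lambda$. By scale invariance, $\varpi$ depends only on $\mu$. The two-constants theorem~\cite{Ran95} states that $U(\ii\lambda)\le\varpi\max_{\mathcal I}U$. Together with~\eqref{eq:lower}, it yields a point $z\in\mathcal I$ at which
\[
\log\|\psi_z[n]\|\ge|\re\mu^2|\,\tau\lambda^2-C\tau^2\lambda^2-C\lambda.
\]
Fix $\tau_0$ small. For large $\lambda$, the right side is at least $c\lambda^2$. For this $z$, we have $\alpha=\mu a$ with $a$ real and $\|a[0]\|_\infty\le3\lambda/N$. In the original variable, $\|b[0]\|_\infty\le\e^{C\lambda}N^{-1/2}$ and $\|b[n]\|\ge\e^{c\lambda^2-C\lambda}$. Multiplying $b$ by $\e^{-C\lambda}N^{-1/2}$ completes the proof.
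\end{proof}

\end{document}
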